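\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\given{\mkern1.5mu{|}\mkern1.5mu}
\newcommand\one{\mathbf 1}
\let\sm\smallsetminus
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Share Size Provable by Non-Shannon Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $f$ be a polymatroid on $n$ participants and a secret $a$, with
$f(a)=1$. Prescribing which sets determine $a$ and which are independent of
it forces some singleton to be large; this is the standard way to prove lower
bounds in secret sharing. The polymatroid axioms cannot force more than $n$.
We show that all linear rank inequalities in $r\le n$ variables together
force $2^{\Theta(r)}n$ in the worst case. In particular, information
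inequalities in a bounded number of variables cannot prove a superlinear
bound. This was known for $r\le5$, while for larger $r$ the known limit was a
polynomial whose degree grows with $r$. We also limit proofs that use any
number of variables. With $j$ applications of the copy lemma one cannot prove
more than $2^jn$, and applications that keep all copies of the secret fixed
do not count towards $j$. With $j$ common informations one cannot prove more
than $4^jn^{2j+1}$.
\end{abstract}

\section{Introduction}

The joint entropies of random variables form a polymatroid, and lower bounds
on the size of shares in secret sharing usually start from this fact. One
prescribes which subsets of the $n$ participants determine the secret $a$ and
which are independent of it, and deduces from submodularity that $f(p)/f(a)$
is large for some participant $p$. Csirmaz \cite{large} obtained the bound
$\Omega(n/\log n)$ in this way, and in \cite{singleton} he showed that the
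same prescriptions give a lower bound on the singleton ratio of $a$-reduced
polymatroids. Williamson \cite{williamson} recently improved the secret
sharing bound to $\Omega(n)$. The axioms can give nothing more: as proved in
\cite{large} and recalled in \cite{singleton}, every consistent prescription
is met by a polymatroid whose singleton ratios are at most $n$. The best
general constructions, on the other hand, have shares of exponential size
\cite{nir}.

Entropy satisfies inequalities that do not follow from the axioms \cite{zy},
and ranks of subspaces satisfy still more \cite{dfz-rank}. Such inequalities
have improved the bounds for many small access structures \cite{fkmp,
gurpinar}, so it is natural to ask whether they pass the linear barrier.
Beimel and Orlov \cite{bo} proved that information inequalities in four or
five variables do not, and neither do the inequalities in more variables that
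were known at the time. Mart\'in, Padr\'o and Yang \cite{mpy} proved that
inequalities in $r$ variables give at most a polynomial bound, with degree
growing with $r$, and that rank inequalities derived from two common
informations give at most a cubic bound. These results left room for a single
inequality in six variables to yield a superlinear bound for all access
structure sizes. We rule this out, and we limit the standard methods for
producing new inequalities as well.

\begin{enumerate}
\item \emph{Inequalities in $r$ variables.} All information and rank
inequalities in $r$ variables, applied to arbitrary sets of participants,
prove at most $2^rn$. For rank inequalities this is the true order, up to the
constant in the exponent: they prove $2^{cr}n$ for suitable access
structures. The number of variables thus affects the coefficient of $n$ and
never its exponent.

\item \emph{The copy lemma.} A proof by the copy lemma that creates $t$
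copies of the secret, counting the original, gives at most $tn$. The number
of steps and the number of other variables are irrelevant. The
Ahlswede--K\"orner lemma is covered too.

\item \emph{Common information.} Proofs using $j$ common informations,
possibly iterated, give at most $4^jn^{2j+1}$. The cubic bound of \cite{mpy}
is better in the case it covers; our bound applies to every $j$.
\end{enumerate}

Section \ref{sec:background} recalls the notions we use. Section
\ref{sec:main} states and proves the three theorems. Section
\ref{sec:conclusion} describes what they require from a stronger lower bound
proof, and lists open problems.

\section{Background}\label{sec:background}

All sets are finite. We write $AB$ for $A\cup B$ and identify an element with
its singleton. Given sets $A_1,\dots,A_r$ and $I\subseteq\{1,\dots,r\}$, the
union of the $A_i$ with $i\in I$ is denoted by $A_I$. The symbol
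$\one[\cdot]$ is $1$ if the enclosed statement holds, and $0$ otherwise.

A \emph{polymatroid} is a monotone submodular set function $f$ with
$f(\emptyset)=0$. As in \cite{singleton}, we use the abbreviations
\begin{align*}
 f(A\given B) &= f(AB)-f(B),\\
 f(A,B) &= f(A)+f(B)-f(AB),\\
 f(A,B\given K) &= f(AK)+f(BK)-f(ABK)-f(K).
\end{align*}
A set function is submodular if and only if $f(p,q\given K)\ge0$ for all
distinct $p,q\notin K$. If a submodular function of two groups of elements is
minimized over the subsets of one group, the result is submodular on the
other group.

A polymatroid is \emph{linear} if there are subspaces $W_p$ of a vector space
over a finite field such that $f(A)$ is the dimension of
$W_A=\sum_{p\in A}W_p$. Sums of polymatroids that are linear over the same
field are linear, and so is the contraction $f(\cdot\given K)$ of a linear
polymatroid. Every linear polymatroid is a positive multiple of an entropy
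function. A \emph{rank inequality} is a homogeneous linear inequality valid
for all linear polymatroids; thus every information inequality is a rank
inequality.

The ground set is $N=Pa$, where $P$ is a set of $n\ge2$ \emph{participants}
and $a\notin P$ is the \emph{secret}. An \emph{access structure} $\Gamma$ is
an upward closed family of subsets of $P$ with $\emptyset\notin\Gamma$ and
$P\in\Gamma$. The polymatroid $f$ \emph{realizes} $\Gamma$ if
$$
   f(a\given K)=\one[K\notin\Gamma] \quad\mbox{for all } K\subseteq P.
$$
In particular $f(a)=1$. In the notation of \cite{singleton}, $\Gamma$ is the
family $\mathcal L$ and its complement is $\mathcal U$. The \emph{size} of
$f$ is $\max_{p\in P}f(p)$. The entropy function of a perfect secret sharing
scheme, divided by the entropy of the secret, realizes the access structure
of the scheme, and its size is the information ratio. Hence a collection of
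inequalities cannot prove a lower bound larger than the size of a realizing
polymatroid that satisfies them.

New inequalities are usually found by extending a polymatroid $f$ from its
ground set $M$ to a larger one, and applying the axioms there. The following
steps are used.
\begin{itemize}
\item[(C)] \emph{Copy step} with base $Z\subseteq M$ \cite{zy,dfz-copy}. Add
a twin $b'$ for every $b\in M\sm Z$, and put $b'=b$ for $b\in Z$. The
extension must satisfy $f(A')=f(A)$ for all $A\subseteq M$, and
$f(M,M'\given Z)=0$.
\item[(P)] \emph{Principal extension} with base $Z\subseteq M$ and value
$\alpha\ge0$, see \cite{convolution}. Add an element $u$ with
$f(uA)=\min\{f(A)+\alpha,\,f(AZ)\}$ for all $A\subseteq M$.
\item[(I)] \emph{Common information} of $X,Y\subseteq M$ \cite{dfz-rank}. Add
an element $z$ with $f(z\given X)=f(z\given Y)=0$ and $f(z)=f(X,Y)$.
\end{itemize}
Steps (C) and (P) are valid for limits of entropy functions. Step (I) is
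valid for linear polymatroids, where $z$ is given by $W_X\cap W_Y$. Copying
only some of the elements is a restriction of (C).

The Ahlswede--K\"orner lemma \cite{mmrv} asks for an element $z$ with
$f(z\given X)=0$ and $f(A\given z)=f(A\given Y)$ for all $A\subseteq X$. It
reduces to one copy step, cf.\ \cite{kaced}. Copy with base $X$, and add $u$
by (P) with base $Y'$ and value $f(Y'\given X)$. Then $f(A\given u)=f(A)$ for
all $A\subseteq M$, and in the contraction by $u$ the set $Y'$ has the
properties required of $z$. The contraction is maintained by putting $u$ into
every later base.

\section{Main Results}\label{sec:main}

\begin{definition}
A polymatroid $f$ is \emph{$r$-linear} if for all subsets $A_1,\dots,A_r$ of
its ground set the polymatroid $I\mapsto f(A_I)$ satisfies every rank
inequality in $r$ variables. Let $\rho_r(n)$ be the maximum, over the access
structures on $n$ participants, of the infimum of the sizes of their
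$r$-linear realizations.
\end{definition}

Thus $\rho_r(n)$ is the best lower bound that rank inequalities in $r$
variables can prove, however many of them are used. Information inequalities
in $r$ variables cannot prove more.

\begin{theorem}\label{thm:variables}
{\rm(a)} For all $r$ and $n$ we have
$\rho_r(n)\le\binom r{\lfloor r/2\rfloor}\,n$.

{\rm(b)} There are constants $c>0$ and $r_0$ such that
$\rho_r(n)\ge2^{cr}n$ whenever $r_0\le r\le n$. This bound holds even for the
average of $f(p)$ over the participants.
\end{theorem}

\begin{definition}
In a sequence of steps of type (C) and (P) starting from $N$, the
\emph{descendants} of $a$ are $a$ itself and the twins of descendants. The
\emph{width} of the sequence is the number of descendants after the last step.
\end{definition}

If only $j$ copy steps have a base that omits some descendant, then the width
is at most $2^j$. If $a$ is in every base, the width is $1$.

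\begin{theorem}\label{thm:copy}
For every $t\ge1$, every access structure is realized by a polymatroid of
size at most $tn$ that can be extended along every sequence of steps
{\rm(C)} and {\rm(P)} of width at most $t$. Each step may be chosen after the
previous extension has been given.
\end{theorem}

\begin{theorem}\label{thm:common}
For every $j\ge1$, every access structure is realized by a polymatroid of
size at most $4^jn^{2j+1}$ that can be extended along every sequence of $j$
steps {\rm(I)}.
\end{theorem}

In Theorems \ref{thm:copy} and \ref{thm:common} one polymatroid serves all
sequences. It therefore satisfies every inequality derived from such a
sequence, under every substitution of subsets of $N$ for the variables.

Theorems \ref{thm:variables}(a) and \ref{thm:copy} use the same polymatroid,
a variant of the one in \cite{large} and \cite{bo}. Let $g(K)$ be the number
of two-element subsets of $P$ that meet $K$. For $k=|K\cap P|$ we have
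\begin{equation}\label{eq:g}
   g(K)=(n-1)k-\binom k2=\sum_{\ell=1}^{n-1}\min\{\ell,k\}.
\end{equation}
Given $\Gamma$ and an integer $C\ge1$, define for $K\subseteq N$
$$
  f_C(K)=C\,g(K)+\sigma(K),\qquad
  \sigma(K)=\one[\,a\in K\mbox{ or }K\cap P\in\Gamma\,].
$$
Both $g$ and $\sigma$ are monotone. For distinct participants $p,q\notin K$
we have $g(p,q\given K)=1$ and $\sigma(p,q\given K)\ge-1$; if also
$a\notin K$, then $f_C(a,p\given K)=\sigma(Kp)-\sigma(K)\ge0$. Hence $f_C$ is
a polymatroid. It realizes $\Gamma$, and its size is at most
$C(n-1)+1\le Cn$.

\subsection{Inequalities in $r$ variables}

\begin{proof}[Proof of Theorem \ref{thm:variables}(a)]
Let $C=\binom r{\lfloor r/2\rfloor}$, and fix a finite field with at least
$n$ elements. Given $A_1,\dots,A_r\subseteq N$, put $B_i=A_i\cap P$. We
construct a linear polymatroid on $N$ that agrees with $f_C$ on all sets
$B_I$ and $B_Ia$.

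For a non-empty $S\subseteq P$ let $u_S(K)=\min\{|K\cap S|,\,|S|-1\}$. Count
separately the pairs inside $S$ and the other pairs. Applying (\ref{eq:g}) to
$S$ in place of $P$ gives
\begin{equation}\label{eq:split}
  g(K)-u_S(K)=\sum_{\ell=1}^{|S|-2}\min\{\ell,|K\cap S|\}
   +\sum_{\{p,q\}\not\subseteq S}\one[K\cap\{p,q\}\ne\emptyset].
\end{equation}
Every term on the right is the rank function of a uniform matroid with loops
added. Over our field it is represented by a Vandermonde matrix. So $g-u_S$
is linear, and so is $g$.

Let $\mathcal I$ be the family of the inclusion-minimal sets $I$ with
$B_I\in\Gamma$. By Sperner's theorem $|\mathcal I|\le C$. Now share the
secret additively within each $B_I$, $I\in\mathcal I$, in the classical way
\cite{isn}. That is, take the vector space generated by $e$ and by $e_{I,p}$
for $I\in\mathcal I$, $p\in B_I$, subject only to the relations
$\sum_{p\in B_I}e_{I,p}=e$. Give $e$ to $a$, give all $e_{I,p}$ to $p$, and
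call the resulting polymatroid $h$. Working modulo $e$ shows that for
$K\subseteq P$,
$$
   h(Ka)=1+\sum_{I\in\mathcal I}u_{B_I}(K).
$$
If $K$ contains some $B_I$ with $I\in\mathcal I$, then $K$ spans $e$.
Otherwise choose $p_I\in B_I\sm K$ for every $I\in\mathcal I$. The functional
that is $1$ on $e$ and on each $e_{I,p_I}$, and $0$ on the other generators,
shows that $K$ does not span $e$. A set $B_J$ contains some $B_I$ with
$I\in\mathcal I$ exactly when $B_J\in\Gamma$. Therefore
$h=\sigma+\sum_{I}u_{B_I}$ on the sets $B_J$ and $B_Ja$. On these sets $f_C$
coincides with
$$
   h+\sum_{I\in\mathcal I}(g-u_{B_I})+(C-|\mathcal I|)\,g,
$$
which is linear by (\ref{eq:split}).
\end{proof}

The proof shows that $I\mapsto f_C(A_I)$ is itself linear. Thus conditional
information inequalities in $r$ variables are covered as well.

For part (b) we need two lemmas. The first is a rank inequality with an
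exponentially small coefficient. Its proof uses Razborov's rank measure
\cite{razborov}, which was applied to span programs in \cite{gal} and to
multilinear schemes in \cite{multilinear}. Exponential bounds on this measure
over every field are due to Pitassi and Robere \cite{pr}. We follow their
idea of lifting a contradictory system of local constraints, and give a
direct argument for the form we need.

\begin{lemma}\label{lemma:rank}
There is a constant $m_0$ such that for every large even $v$ there is an
access structure $\Gamma_0$ on a set $Q$ of $m=m_0v$ participants for which
every linear polymatroid $h$ on $Qa$ satisfies
\begin{equation}\label{eq:rank}
 h(a)\le\sum_{A\in\Gamma_0}h(a\given A)
   +\sum_{B\subseteq Q,\ B\notin\Gamma_0}h(a,B)
   +2^{-v}\sum_{p\in Q}h(p,\,Qa\sm p).
\end{equation}
\end{lemma}

\begin{proof}
There is an $\varepsilon>0$ such that for every large even $v$ some connected
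cubic graph on $v$ vertices has at least $\varepsilon v$ edges leaving each
set of $v/2$ vertices \cite{bollobas}. Take such a graph, fix a vertex $u_0$,
and replace every edge by two opposite arcs. Fix $b$ so large that $R=q^b$
satisfies $(1-1/R)^3R^\varepsilon\ge6$ for both $q=2$ and $q=3$.

\emph{The access structure.} Let $q\in\{2,3\}$. A \emph{labeling} assigns a
vector in $\mathbb Z_q^b$ to each of the $3v$ arcs. For labelings $x,y$ and a
vertex $u$ put $z_e=\langle x_e,y_e\rangle\in\mathbb Z_q$ and
$$
  d_u(x,y)=\sum_{e\text{ enters }u}z_e-\sum_{e\text{ leaves }u}z_e
           -\one[u=u_0].
$$
The $d_u$ sum to $-1$, so they are not all zero. The value $d_u$ depends on
$x$ only through its restriction $x|_u$ to the six arcs at $u$. The
participants are the pairs $(u,\beta)$, where $\beta$ is a possible value of
$x|_u$. Let
$$
  A_x=\{(u,x|_u): u\mbox{ is a vertex}\},\qquad
  B_y=\{(u,\beta): d_u(\beta,y)=0\}.
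$$
No $A_x$ is contained in any $B_y$. Let $Q$ be the disjoint union of the
participant sets for $q=2$ and $q=3$, so that $m_0=2^{6b}+3^{6b}$, and let
$\Gamma_0$ be generated by all sets $A_x$. Then no $B_y$ is in $\Gamma_0$.

\emph{A matrix.} Let $h$ be represented by subspaces $W_p$, $W_a$. Fix
$q\in\{2,3\}$ different from the characteristic, and extend the field so that
it has a primitive $q$-th root of unity $\zeta$. For a map $\varphi$ from the
vertices to $\mathbb Z_q$ let
$$
   L_\varphi(x,y)=\zeta^{\,\sum_ez_e+\sum_u\varphi(u)d_u(x,y)},
$$
and let $L$ be the sum of the matrices $L_\varphi$ over all $\varphi$ with at
most $v/2$ non-zero values. Let $H_k$ be the $R\times R$ matrix with entries
$\zeta^{k\langle\xi,\eta\rangle}$, $\xi,\eta\in\mathbb Z_q^b$. It is
invertible for $k\ne0$, and $H_0$ is the all-ones matrix. Up to a non-zero
scalar, $L_\varphi$ is the Kronecker product of the matrices
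$H_{1+\varphi(j)-\varphi(i)}$ over the arcs $(i,j)$. Since $q\le3$, every edge
on which $\varphi$ is not constant contributes at least one factor $H_0$.

Let $\Pi$ be an $R\times R$ matrix of rank $R-1$ with $\Pi H_0=0$. The only
constant map in the sum is $\varphi=0$, and the graph is connected. So
multiplying by the $3v$-th Kronecker power of $\Pi$ annihilates every term of
$L$ except $L_0$. This gives $\rank L\ge(R-1)^{3v}$.

For a participant $p=(u,\beta)$ let $L^p$ be the submatrix of $L$ on the
pairs $(x,y)$ with $p\in A_x$ and $p\notin B_y$. Here $d_u\ne0$, so any $q$
terms $L_\varphi$ whose maps differ only at $u$ sum to zero. After these
cancellations only maps with exactly $v/2$ non-zero values remain. There are
at most $3^v$ of them, and each has at least $\varepsilon v$ factors $H_0$.
Thus $\rank L^p\le3^vR^{3v-\varepsilon v}$, and by the choice of $R$,
\begin{equation}\label{eq:ratio}
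    \rank L^p\le2^{-v}\rank L .
\end{equation}

\emph{The inequality.} The subspace $W_a\cap\bigcap_xW_{A_x}$ has codimension
at most $\sum_xh(a\given A_x)$ in $W_a$. In it choose a complement $U$ to its
intersection with $\sum_y(W_a\cap W_{B_y})$. Then $U\subseteq W_{A_x}$ and
$U\cap W_{B_y}=0$ for all $x,y$, and
\begin{equation}\label{eq:U}
   \dim U\ge h(a)-\sum_xh(a\given A_x)-\sum_yh(a,B_y).
\end{equation}
Choose linear maps $\tau_{x,p}:U\to W_p$, zero for $p\notin A_x$, whose sum
over $p$ is the identity of $U$. Choose projections $\kappa_y$ onto $U$ that
vanish on $W_{B_y}$. The image of $\tau_{x,p}$ lies in
$W_p\cap W_{Qa\sm p}$. Hence the block matrix $T_p$ with blocks
$\kappa_y\tau_{x,p}$ has rank at most $h(p,Qa\sm p)$. Its blocks vanish
outside the positions of $L^p$, and $\sum_p\kappa_y\tau_{x,p}$ is the
identity of $U$ for all $x,y$.

Multiply the $(x,y)$ block of $T_p$ by $L(x,y)$. Writing $L^p$ as a sum of
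matrices of rank one shows that the result has rank at most
$\rank L^p\cdot\rank T_p$. The sum of these results over $p$ has blocks
$L(x,y)\,\mathrm{id}_U$, and so has rank $\rank L\cdot\dim U$. By
(\ref{eq:ratio}) we get $\dim U\le2^{-v}\sum_ph(p,Qa\sm p)$. Together with
(\ref{eq:U}) this proves (\ref{eq:rank}).
\end{proof}

The last sum in (\ref{eq:rank}) involves mutual informations only. The next
lemma finds a place where they are smaller than the singleton values by a
factor of order $n$. Here $e_0,\dots,e_d$ are the unit vectors.

\begin{lemma}\label{lemma:stairs}
Let $d\ge1$, and let $\psi$ be defined on the integer points
$y=(y_0,\dots,y_d)$ with $0\le y_j\le8\cdot2^{d-j}$. Put
$$
  D_i(y)=\psi(y+e_i)-\psi(y),\qquad c_{ij}(y)=D_i(y)-D_i(y+e_j).
$$
Suppose that $0\le D_i\le s_i$ and $c_{ij}\ge0$ wherever they are defined.
There is a positive integer $w$, depending only on $d$, and a point $y$ with
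$\sum_j4^jy_j=w$ at which $c_{00}$ is defined and
$$
     c_{00}(y)\le3\cdot4^{-d}\sum_{j=0}^d2^{d-j}s_j .
$$
\end{lemma}

\begin{proof}
For $0\le j<d$ let $T_j=2^{d-1-j}$, and let the $t_j$ be independent and
uniform on $\{0,\dots,T_j-1\}$. Consider the random point
$$
    \xi=\sum_{j<d}\big(4t_je_j+(T_j-1-t_j)e_{j+1}\big).
$$
The sum $\sum_j4^j\xi_j$ does not depend on the $t_j$. We have
$\xi_j\le3\cdot2^{d-j}$ and $\xi_d=0$, so $\xi+y$ is in the domain whenever
$0\le y_j\le8$ for all $j$. All shifts used below are of this kind.

Let $\bar c_{ij}(y)$ be the expectation of $c_{ij}(\xi+y)$. Increasing $t_j$
by one adds $4e_j-e_{j+1}$ to $\xi$. Thus $\xi+4e_j$ and $\xi+e_{j+1}$ can be
coupled to differ with probability at most $1/T_j$. Consequently the
expectations of $D_i(\xi+y+4e_j)$ and $D_i(\xi+y+e_{j+1})$ differ by at most
$s_i/T_j$, which gives
$$
    \bar c_{i,j+1}(y)\ge\sum_{k=0}^3\bar c_{ij}(y+ke_j)-s_i/T_j .
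$$
Apply this with $i=j+1$, use $c_{j+1,j}=c_{j,j+1}$, and apply it again with
$i=j$ to each of the four terms. Keeping only the terms at $y+3e_j$ we get
$$
   \bar c_{j+1,j+1}(y)\ge4\,\bar c_{jj}(y+3e_j)-(s_{j+1}+4s_j)/T_j .
$$
Divide by $4^{j+1}$ and chain these inequalities from $j=d-1$ down to $j=0$,
starting from $\bar c_{dd}(0)\le s_d$. For $y^*=3(e_0+\dots+e_{d-1})$ the
result is
$$
  \bar c_{00}(y^*)\le4^{-d}s_d+\sum_{j<d}2^{-d-j-1}(s_{j+1}+4s_j)
   \le3\sum_{j=0}^d2^{-d-j}s_j .
$$
Some value of $\xi+y^*$ is therefore as required, with
$w=\sum_j4^j(\xi_j+y^*_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variables}(b)]
Let $v$ be the largest even number with $m=m_0v\le r/32$, and take $\Gamma_0$
from Lemma \ref{lemma:rank}, with $Q=\{1,\dots,m\}$. Let $d$ be the largest
integer with $16m2^d\le n$. Then $d\ge1$ and $2^d>n/r$. Take $w$ from Lemma
\ref{lemma:stairs}.

The participants form pools $P_1,\dots,P_m$ of $8\cdot2^d$ elements each, and
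classes $Z_1,\dots,Z_d$ with $|Z_j|=8\cdot2^{d-j}$. These are at most $n$
participants; any remaining ones play no role. For a set $K$ let
$y_0=\min_i|K\cap P_i|$ and $y_j=|K\cap Z_j|$, and call $\sum_j4^jy_j$ the
\emph{weight} of $K$. Put $K$ in $\Gamma$ if its weight exceeds $w$, or if
its weight equals $w$ and
$$
    \{\,i: |K\cap P_i|>y_0\,\}\in\Gamma_0 .
$$
This family is upward closed, because enlarging $K$ without changing its
weight leaves $y_0$ unchanged.

Let $f$ be an $r$-linear realization of $\Gamma$, and let
$S=\sum_{p\in P}f(p)$. Averaging over the permutations of the pools' and
classes' members preserves these properties and the value $S$. So we may
assume that $f$ is invariant under permutations within each pool and class.
Let $\psi(y)$ be the value of $f$ on a set with $y_0$ elements from each pool
and $y_j$ elements from $Z_j$. Lemma \ref{lemma:stairs} applies, with $s_0$
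the sum of the singleton values over one member of each pool, and $s_j$ the
singleton value in $Z_j$. As $8\sum_j2^{d-j}s_j\le S$, it gives a point $y$
of weight $w$ with
\begin{equation}\label{eq:small}
     c_{00}(y)\le4^{-d}S .
\end{equation}

Let $K$ be a set of type $y$. Choose $p_i\in P_i\sm K$, and identify $Q$ with
$\{p_1,\dots,p_m\}$. For $A\subseteq Q$ we have $KA\in\Gamma$ if and only if
$A\in\Gamma_0$. Conditioned on $K$, inequality (\ref{eq:rank}) is a rank
inequality in $m+2\le r$ variables, so it holds for $h=f(\cdot\given K)$.
Here $h(a)=1$ and the first two sums vanish. Hence
$$
  2^v\le\sum_if(p_i,\,Qa\sm p_i\given K)
     \le\sum_i\big(f(p_i,\,Q\sm p_i\given K)+1\big).
$$
The sets $\{p_i\}$ and $Q\sm p_i$ extend to two disjoint transversals of the
pools outside $K$. Therefore $f(p_i,Q\sm p_i\given K)\le c_{00}(y)$. With
(\ref{eq:small}) we obtain
$$
    S\ge4^d\,(2^v/m-1)\ge(n/r)^2\,(2^v/m-1).
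$$
Since $v\ge r/(32m_0)-2$, this is at least $2^{cr}n^2$ for a suitable $c>0$
and all large $r$.
\end{proof}

With a single pool the same construction is a weighted threshold structure,
and the axioms alone give $c_{00}(y)\ge1$ at weight $w$. Thus $S\ge4^d$ on
fewer than $16\cdot2^d$ participants. This recovers the order of Williamson's
bound \cite{williamson}, and shows that $\rho_r(n)=2^{\Theta(r)}n$, up to a
constant factor, also for $r<r_0$.

\subsection{The copy lemma}

We carry along a combinatorial description of each extension. The
construction adapts Hrushovski's predimension functions and free amalgams
\cite{hrushovski}; what is added is the term that accounts for the secrets.

\begin{proof}[Proof of Theorem \ref{thm:copy}]
A \emph{model} consists of a finite set $V$ together with
\begin{itemize}
\item a weight $w_v\ge0$ for each $v\in V$;
\item a list of non-empty subsets $E\subseteq V$, called \emph{edges}, with
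weights $c_E\ge0$;
\item a set $S\subseteq V$ of at most $t$ \emph{secrets}, each of weight $0$;
\item for each $s\in S$ a family of non-empty sets, the \emph{keys} of $s$.
\end{itemize}
We require that $\{s\}$ is a key of $s$, that the other keys are disjoint
from $S$, and that any two elements of a key form an edge of weight at least
$t$. We also require that the function
$$
  \delta(K)=\sum_{v\in K}w_v-\sum_{E\subseteq K}c_E
    +\sum_{s\in S}\one[K\mbox{ contains a key of }s]
$$
is non-negative.

Even without the last requirement, $\delta$ is submodular. Indeed, every edge
contributes a non-negative amount to $\delta(p,q\given K)$, and every secret
contributes at least $-1$. A secret contributes $-1$ only if one of its keys
lies in $Kpq$ but none lies in $Kp$ or in $Kq$. That key contains $p$ and
$q$, so the edge $\{p,q\}$ contributes at least $t\ge|S|$. It follows that
$$
     F(K)=\min\{\delta(L): K\subseteq L\subseteq V\}
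$$
is a polymatroid.

We keep the following invariant. For the current ground set $M$ there are a
model and a map $\pi:M\to V$ such that the current polymatroid is
$A\mapsto F(\pi A)$, and every secret is the image of a descendant of $a$.
Initially $V=N$ and $S=\{a\}$. Participants have weight $t(n-1)$, all pairs of
participants are edges of weight $t$, and the keys of $a$ are $\{a\}$ and the
members of $\Gamma$. By (\ref{eq:g}) we have $\delta=f_t$. This function is
monotone, so $F=f_t$.

\emph{Step (P).} Add a point $u$ of weight $\alpha$ and the edge
$\pi Z\cup\{u\}$ of weight $\alpha$. For $L\subseteq V$ the new function
takes the value $\delta(L)$ at $L$, and
$\delta(L)+\alpha\one[\pi Z\not\subseteq L]$ at $Lu$. Minimizing over
supersets gives the principal extension.

\emph{Step (C).} Among the supersets of $\pi Z$ that minimize $\delta$,
choose a maximal one, $\bar Z$. Then $F(\pi Z)=F(\bar Z)=\delta(\bar Z)$. If
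$\bar Z$ contains a key of $s$, then adding $s$ does not increase $\delta$.
By maximality,
\begin{equation}\label{eq:closed}
   \mbox{no key of a secret $s\notin\bar Z$ is contained in $\bar Z$.}
\end{equation}
Take an isomorphic copy $V'$ of the model, with function $\delta'$, such that
$V\cap V'=\bar Z$ and the isomorphism fixes $\bar Z$ pointwise. The new model
is $V^+=V\cup V'$ with the edges, secrets and keys of both parts. Edges
inside $\bar Z$ are listed only once, and a secret in $\bar Z$ gets its keys
from both parts. Map the twin of $b\in M\sm Z$ to the copy of $\pi b$ in
$V'$. Every new secret is the image of a new descendant of $a$. By the
assumption on the width there are at most $t$ secrets, so the new function
$\delta^+$ is submodular.

By (\ref{eq:closed}), $\delta^+$ agrees with $\delta$ on the subsets of $V$,
and with $\delta'$ on the subsets of $V'$. Moreover,
\begin{equation}\label{eq:amalgam}
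  \delta^+(L)=\delta(L\cap V)+\delta'(L\cap V')-\delta(\bar Z)
  \quad\mbox{whenever } L\supseteq\bar Z .
\end{equation}
For the weights and edges this is clear. A secret in $\bar Z$ is counted once
in each of the four terms. A secret outside $\bar Z$ has all its keys in its
own part, and by (\ref{eq:closed}) it is not counted in $\delta(\bar Z)$.

Let $L\subseteq V^+$ be arbitrary. By (\ref{eq:amalgam}) and the minimality of
$\delta(\bar Z)$ we have $\delta^+(L\cup V)\ge\delta(V)$. Submodularity now
gives
$$
   \delta^+(L)\ge\delta^+(L\cap V)+\delta^+(L\cup V)-\delta^+(V)
      \ge\delta(L\cap V).
$$
Therefore $\delta^+$ is non-negative, and its polymatroid $F^+$ agrees with
$F$ on $V$. By symmetry it agrees with the copy of $F$ on $V'$. Finally,
(\ref{eq:amalgam}) with $L=V^+$ reads $F^+(V^+)=2F(V)-F(\pi Z)$, that is,
$F^+(V,V'\given\pi Z)=0$. Thus $F^+$ provides the required copy.
\end{proof}

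\subsection{Common information}

As in \cite{mpy}, we replace the pairs counted by $g$ with larger sets. The
polymatroid is then split into pieces in which every set occurring in the
given steps either has rank zero or spans the piece.

\begin{proof}[Proof of Theorem \ref{thm:common}]
Let $r=2j$. For $D\subseteq P$ let $g_D(K)=\one[K\cap D\ne\emptyset]$, and
for $K\subseteq P$ define
$$
   f(K)=2^r\sum_{1\le|D|\le r+2}g_D(K),\qquad
   f(Ka)=f(K)+\one[K\notin\Gamma].
$$
Each participant lies in at most $n^{r+1}$ of these sets $D$, which gives the
bound on the size. Fix a sequence of $j$ steps (I). Let $B_1,\dots,B_r$ be
the intersections with $P$ of the $2j$ sets occurring in them. We write $f$
as the sum of two polymatroids that both extend along the sequence. This
suffices, since the conditions in (I) are additive.

Let $\mathcal J$ consist of the sets $J\subseteq\{1,\dots,r\}$ such that
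$B_J\notin\Gamma$, and $B_i\not\subseteq B_J$ for all $i\notin J$. For
$J\in\mathcal J$ define the access structure
$$
  \Gamma_J=\{K\subseteq P: KB_J\in\Gamma,\mbox{ or }
     KB_J\supseteq B_i\mbox{ for some }i\notin J\}.
$$
Then $\Gamma=\bigcap_J\Gamma_J$. Indeed, $\Gamma\subseteq\Gamma_J$, and if
$K\notin\Gamma$, then $J=\{i:B_i\subseteq K\}$ belongs to $\mathcal J$ and
$K\notin\Gamma_J$.

Let $\mathcal D_J$ be the family of non-empty sets $D\subseteq P\sm B_J$ with
$|D|\le r+2$ that meet every $B_i$ with $i\notin J$. With a new element
$s_J$, put
$$
   f_J(K)=\sum_{D\in\mathcal D_J}g_D(K),\qquad
   f_J(Ks_J)=f_J(K)+\one[K\notin\Gamma_J].
$$
To see that $f_J$ is a polymatroid, it suffices to check that
$f_J(p,q\given K)\ge1$ whenever $K\notin\Gamma_J$ and $Kp,Kq\in\Gamma_J$. The
case $p=q$ of this condition gives monotonicity. Here $p,q\notin KB_J$, and
each $B_i$ with $i\notin J$ has an element outside $KB_J$. These elements,
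together with $p$ and $q$, form a member of $\mathcal D_J$ disjoint from $K$,
as needed. By construction,
\begin{equation}\label{eq:trivial}
   f_J(B_i)=0\ \mbox{ if } i\in J,\qquad
   f_J(B_i)=f_J(Ps_J)\ \mbox{ if } i\notin J .
\end{equation}

Fix a finite field. Let $V_J$ be a vector space of dimension $f_J(P)\ge1$
with a non-zero vector $e_J$. In $\bigoplus_JV_J$, for
$T\subseteq\mathcal J$, let $V_T$ be the sum of the $V_J$ and $E_T$ the span
of the $e_J$ with $J\in T$. Add to $P$ all pairs $(R,U)$ as new elements,
where $R\subseteq\mathcal J$ and $U$ is a subspace of $E_{\mathcal J}$.
Consider a set consisting of $K\subseteq P$ and some pairs. Let $R$ be the
union of their first components and $U$ the sum of their second components.
Put $K_J=P$ if $J\in R$, and $K_J=K$ otherwise. Assign to this set the value
$$
  F=\min_{T\subseteq\mathcal J}\Big(\sum_{J\in T}f_J(K_Js_J)
     +\sum_{J\notin T}f_J(K_J)+\dim(U+E_T)-|T|\Big).
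$$
The bracket is jointly submodular in the set and in $T$, and it is monotone
in the set. So $F$ is submodular and monotone. Let
$T_0=\{J:K_J\in\Gamma_J\}$. Adding a member of $T_0$ to $T$, or removing a
non-member, does not increase the bracket. Hence
\begin{equation}\label{eq:F}
    F=\sum_Jf_J(K_J)+\dim\big((U+E_{T_0})/E_{T_0}\big),
\end{equation}
and in particular $F(\emptyset)=0$.

Identify $a$ with the pair $(\emptyset,U)$ where $U$ is spanned by
$\sum_Je_J$. By (\ref{eq:F}), $F(K)=\sum_Jf_J(K)$ and
$F(a\given K)=\one[K\notin\Gamma]$ for $K\subseteq P$. As
$|\mathcal J|\le2^r$, the difference $f-F$ on $N$ is a sum of functions
$g_D$. It is linear, so it extends along the sequence.

It remains to treat $F$. By (\ref{eq:F}), on sets of pairs $F$ is the rank
function of the subspaces $V_R+U$. By (\ref{eq:trivial}), the set $B_i$ can
be replaced by the pair $(\{J:i\notin J\},0)$ without changing any value of
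$F$. The subspaces $V_R+U$ are closed under sums. They are closed under
intersections too, since $(V_R+U)\cap(V_{R'}+U')$ lies between $V_{R\cap R'}$
and $V_{R\cap R'}+E_{\mathcal J}$. Thus at each step the two given sets
correspond to subspaces of this form, and a pair representing their
intersection is a common information.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The linear limit on the method of \cite{large,singleton} survives the
addition of all information and rank inequalities in a bounded number of
variables. The reason is identity (\ref{eq:split}). Any $r$ sets see an
access structure with at most $2^r$ minimal members, and the polymatroid $g$
contains an additive sharing scheme for each of them.

Our theorems give no new lower bound for general secret sharing schemes, and
they do not exclude one. They say what a proof has to contain. For a bound of
$n^{1+\varepsilon}$ it must use an inequality in at least
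$\varepsilon\log_2n$ variables, and for an exponential bound one in
$\Omega(n)$ variables. By Theorem \ref{thm:variables}(b), in the case of
linear schemes these numbers are also sufficient, up to constant factors. A
proof of $n^{1+\varepsilon}$ by the copy lemma must create at least
$n^\varepsilon$ copies of the secret. Copying shares while the secret stays
fixed never passes $n$, no matter how long the process runs. Since Theorems
\ref{thm:variables}(a) and \ref{thm:copy} use the same polymatroid $f_C$,
combining inequalities of the two kinds does not help either.

Several questions remain. The lower bound in Theorem \ref{thm:variables} uses
rank inequalities, and we do not know whether information inequalities in $r$
variables attain $2^{\Omega(r)}n$. We also do not know whether the factor $t$
in Theorem \ref{thm:copy} can be replaced by a polynomial in the number of
copy steps, or whether the exponent in Theorem \ref{thm:common} has to grow
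with $j$.

\end{document}
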